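\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm, mathtools}
\usepackage{parskip, microtype, enumerate, hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Rplug}{R_{\mathrm{plug}}}
\newcommand{\Rdet}{R_{\mathrm{det}}}
\newcommand{\Rrand}{R_{\mathrm{rand}}}
\newcommand{\Ber}{\mathrm{Ber}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{How Much Must Pandora Lose to Inaccurate Priors?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Pandora's box problem with $n$ independent values in $[0,1]$, each of whose distributions is known only up to a given Kolmogorov distance $\epsilon \le 1/2$. Banihashem et al.\ showed that running Weitzman's rule on the inaccurate priors loses $O(n\epsilon)$ utility. We ask how far any policy can improve on this. The worst-case loss of that rule is exactly $n\epsilon$. When distributions may have atoms, the worst-case loss of the best deterministic policy is $1-(1-\epsilon)^n$, up to an additive $2\epsilon$. For randomized policies it lies between $n\epsilon/(2+n\epsilon)$ and $n\epsilon/2+O(\epsilon+n\epsilon^2)$. Thus, as $n\to\infty$ and $n\epsilon\to0$, randomization saves a factor of two and no more.
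\end{abstract}

\section{Introduction}

In the Pandora's box problem, a searcher faces $n$ closed boxes. Box $i$ holds a value $X_i\sim D_i$, independent of the other values, which she can learn by paying $c_i\ge 0$. She opens boxes one at a time, guided by what she has seen so far. If she stops after opening the set $O$, her utility is
\begin{align*}
    \max_{i\in O} X_i-\sum_{i\in O}c_i ,
\end{align*}
where the maximum over the empty set is $0$.

When the distributions are known, the best policy is described by \emph{reservation prices}. These are numbers $\sigma_i$ with $\E[X_i-\sigma_i]_+=c_i$, where $[x]_+=\max\{x,0\}$.

\begin{lemma}[\cite{weitzman,kww}]\label{lm:weitzman}
    Let $\kappa_i=\min\{X_i,\sigma_i\}$, and suppose that the searcher starts with a value $x$ in hand. The largest achievable expected utility is $\E\max\{x,\kappa_1,\dots,\kappa_n\}$. It is achieved by opening boxes in decreasing order of $\sigma_i$ until the best value in hand is at least the next reservation price.
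\end{lemma}

The rule is due to Weitzman~\cite{weitzman}, and the formula in terms of $\kappa_i$ to Kleinberg, Waggoner and Weyl~\cite{kww}. Beyhaghi and Cai~\cite{survey} survey the many variants. Following the work of D\"utting and Kesselheim~\cite{dk} on prophet inequalities, Banihashem et al.~\cite{source} considered a searcher who is given priors $D_i'$ within Kolmogorov distance $\epsilon$ of the true $D_i$. They proved that the \emph{plug-in rule}, which runs Weitzman's rule as if the $D_i'$ were correct, loses $O(n\epsilon)$. They give no lower bound.

Other forms of uncertainty have also been studied. Guo et al.~\cite{guo} assume access to samples, Schlag and Zapechelnyuk~\cite{sz} study discounted search without a prior, and Moseley et al.~\cite{moseley} make the Gittins index robust to prediction errors in scheduling. The closest work in spirit is by Auster and Che~\cite{ac}, who characterize the minimax-regret search rule for binary rewards. Their searcher has no prior and is compared with an oracle that knows the realized rewards. For $\epsilon=1/2$, our two minimax lower-bound instances fall within their model. Both of our bounds for randomized policies use a rescaled form of their solution for a single box.

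In this paper we ask how much of the $O(n\epsilon)$ loss is caused by the plug-in rule and how much is unavoidable. We take values in $[0,1]$, allow atoms, and assume that $\epsilon$ is known. In the limit $n\to\infty$, $n\epsilon\to\lambda$, our bounds on the worst-case loss are as follows.
\begin{center}
\begin{tabular}{ll}
    plug-in rule & exactly $\lambda$\\
    best deterministic policy & exactly $1-e^{-\lambda}$\\
    best randomized policy & between $\lambda/(2+\lambda)$ and $\lambda/2$
\end{tabular}
\end{center}
The second line is our main result. Its lower bound comes from boxes with values in $\{0,1\}$ and geometrically decreasing costs. Most of the work goes into showing that no choice of priors and costs is harder by more than $2\epsilon$. For this we design a policy that keeps track of how much loss it can still afford, and uses this budget to choose both the next box and the time to stop. We know of no earlier determination of the minimax loss in the model of~\cite{source}. The exact value for randomized policies at a fixed $\lambda>0$ remains open.

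\section{Preliminaries and notation}

Fix $0<\epsilon\le 1/2$ and set
\begin{align*}
    \delta=2\epsilon,\qquad r_j=1-(1-\epsilon)^j .
\end{align*}
We write $\wedge$ and $\vee$ for minimum and maximum, and $\Ber(p)$ for the distribution on $\{0,1\}$ with mean $p$. All value distributions are supported on $[0,1]$. The Kolmogorov distance $d_K$ is the supremum distance between distribution functions.

An \emph{instance} consists of priors $\mathbf D'=(D_1',\dots,D_n')$ and costs $\mathbf c$. A policy $P$ may depend on the instance and on $\epsilon$. Let $W_P(\mathbf D)$ be its expected utility when the values are drawn independently from $\mathbf D$, and let $\OPT(\mathbf D)$ be the optimal expected utility for $\mathbf D$. The \emph{regret} of $P$ is
\begin{align*}
    \sup\big\{\OPT(\mathbf D)-W_P(\mathbf D)\ :\ d_K(D_i,D_i')\le\epsilon\text{ for all }i\big\}.
\end{align*}
We write $\Rplug(n,\epsilon)$ for the supremum, over instances with $n$ boxes, of the regret of the plug-in rule. The quantities $\Rdet(n,\epsilon)$ and $\Rrand(n,\epsilon)$ are defined in the same way, using for each instance the infimum of the regret over deterministic and over randomized policies.

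\paragraph{Shortfalls.}
For the upper bounds it is convenient to work with the \emph{shortfalls} $Y_i=1-X_i$. The \emph{total cost} of a run is one minus its utility. It equals the opening costs plus the smallest shortfall in hand, which is initially $1$. Let $F_i$ be the true distribution function of $Y_i$, and define
\begin{align*}
    a_i(u)=\E[u-Y_i]_+-c_i=\int_0^uF_i-c_i,
    \qquad
    \rho_i=\min\{u\ge0: a_i(u)\ge0\}.
\end{align*}
Then $a_i(\rho_i)=0$, so $1-\rho_i$ is a reservation price. For a set $N$ of boxes let
\begin{align*}
    K_N=\min_{i\in N}\,(Y_i\vee\rho_i),
    \qquad
    G_N(u)=\E[u-K_N]_+=\int_0^u\Pr[K_N\le x]\,dx ,
\end{align*}
with $K_\emptyset=\infty$. By Lemma~\ref{lm:weitzman}, the least expected total cost with boxes $N$ and shortfall $u$ in hand is $u-G_N(u)$. In particular, $\OPT(\mathbf D)=G_{[n]}(1)$. If $U$ is a random variable in $[0,1]$ that is independent of $Y_k$, then
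\begin{align}
    \E\big[U-(Y_k\vee\rho_k)\big]_+
    =\E[a_k(U)]_+
    =\int_0^1\ind{x\ge\rho_k}\,F_k(x)\Pr[U>x]\,dx .
    \label{eq:marginal}
\end{align}
For $k\in N$ and $U=u\wedge K_{N\setminus k}$, this quantity equals $G_N(u)-G_{N\setminus k}(u)$.

\paragraph{What the searcher can compute.}
For $u\in[0,1]$ let
\begin{align*}
    L_i(u)=\Big[\Pr_{X\sim D_i'}[1-X\le u]-\epsilon\Big]_+\wedge(1-\delta),
    \qquad
    e_i(u)=c_i-\int_0^uL_i .
\end{align*}
We call $e_i$ the \emph{deficit} of box $i$. It is continuous and nonincreasing. If $d_K(D_i,D_i')\le\epsilon$, then
\begin{align}
    L_i\le F_i\le L_i+\delta,
    \qquad
    -e_i(u)\le a_i(u)\le\delta u-e_i(u).
    \label{eq:sandwich}
\end{align}
The \emph{optimistic} version of box $i$ has cost $c_i$ and shortfall distribution function $L_i+\delta$. We write $\hat\rho_i$, $\hat K_N$ and $V_N$ for the analogues of $\rho_i$, $K_N$ and $G_N$ for independent optimistic boxes. Equation~\eqref{eq:marginal} holds for them with $\delta u-e_k(u)$ in place of $a_k(u)$. By~\eqref{eq:sandwich}, $\Pr[\hat K_N>u]\le\Pr[K_N>u]$, and hence $G_N\le V_N$. The function $V_N$ is convex, nondecreasing and $1$-Lipschitz, vanishes at $0$, and is nondecreasing in $N$.

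\section{Main result}

Our main result determines the minimax regret of deterministic policies up to an error that does not grow with $n$.

\begin{theorem}\label{thm:det}
    For all $n\ge1$ and $0<\epsilon\le1/2$, with atoms allowed,
    \begin{align*}
        1-(1-\epsilon)^n\ \le\ \Rdet(n,\epsilon)\ \le\ 1-(1-\epsilon)^n+2\epsilon .
    \end{align*}
\end{theorem}

To compare this with the plug-in rule, we find the exact constant in the bound of~\cite{source}.

\begin{proposition}\label{prop:plug}
    $\Rplug(n,\epsilon)=n\epsilon$.
\end{proposition}
\begin{proof}
    Let $\sigma_i'$ be the reservation prices for $(\mathbf D',\mathbf c)$, and let $\tilde c_i=\E_{X\sim D_i}[X-\sigma_i']_+$. Integrating tail probabilities gives $|\tilde c_i-c_i|\le\epsilon$. By Lemma~\ref{lm:weitzman}, the plug-in rule is optimal for $(\mathbf D,\tilde{\mathbf c})$. Let $p_i$ and $p_i^*$ be the probabilities, under $\mathbf D$, that box $i$ is opened by the plug-in rule and by an optimal policy for $(\mathbf D,\mathbf c)$. Changing the costs from $\tilde{\mathbf c}$ back to $\mathbf c$ shows that the plug-in rule loses at most $\sum_i(\tilde c_i-c_i)(p_i^*-p_i)\le n\epsilon$.

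    Conversely, let $D_i'=\Ber(\epsilon)$, $D_i=\Ber(0)$ and $c_i=(1-\eta)\epsilon$ for a small $\eta>0$. Then $\sigma_i'=\eta$, so the rule opens every box and loses $(1-\eta)n\epsilon$.
\end{proof}

Together, the two results give a relative error that is small uniformly in $n$.

\begin{corollary}
    For all $n\ge 1$ and $0<\epsilon\le 1/2$, we have $r_n\le\Rdet(n,\epsilon)\le(1+4\sqrt\epsilon)\,r_n$.
\end{corollary}
\begin{proof}
    Note that $r_n\ge n\epsilon/(1+n\epsilon)$. If $n\epsilon\le\sqrt\epsilon$, Proposition~\ref{prop:plug} gives $\Rdet\le n\epsilon\le(1+\sqrt\epsilon)r_n$. Otherwise $r_n\ge\sqrt\epsilon/2$, so the term $2\epsilon$ in Theorem~\ref{thm:det} is at most $4\sqrt\epsilon\,r_n$.
\end{proof}

We now prove Theorem~\ref{thm:det}, beginning with the hard instance.

\begin{lemma}\label{lm:lower}
    Let $D_j'=\Ber(\epsilon)$ and $c_j=\epsilon(1-\epsilon)^{j-1}$ for $j\in[n]$. Every deterministic policy has regret at least $r_n$ on this instance.
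\end{lemma}
\begin{proof}
    Note that $c_1+\dots+c_j=r_j$. Let $O$ be the set of boxes that the policy opens if it only ever sees zeros. Let $D_j=\Ber(0)$ for $j\in O$ and $D_j=\Ber(2\epsilon)$ for $j\notin O$. The policy then has utility $-\sum_{j\in O}c_j$.

    Let $v_j$ be the expected utility of opening the boxes of $[j]\setminus O$ in decreasing order of index until a $1$ appears. Let $w_j=\sum_{i\in[j]\setminus O}c_i\le r_j$. We show by induction that $v_j\ge w_j$. Both are $0$ for $j=0$, and neither changes when $j\in O$. For $j\notin O$,
    \begin{align*}
        v_j=2\epsilon+(1-2\epsilon)v_{j-1}-c_j
        \ge w_{j-1}+2\epsilon(1-w_{j-1})-c_j
        \ge w_{j-1}+2c_j-c_j=w_j .
    \end{align*}
    The regret is therefore at least $w_n+\sum_{j\in O}c_j=r_n$.
\end{proof}

For the upper bound, fix any instance. For a set $N$ of boxes define
\begin{align*}
    t_N&=\max\{u\in[0,1]: e_i(u)\ge0\text{ for all }i\in N\},\\
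    B_N(u)&=\max_{0\le x\le u\wedge t_N}\big(V_N(x)-r_{|N|}\,x\big).
\end{align*}
The function $B_N$ is nonnegative, nondecreasing and $(1-r_{|N|})$-Lipschitz. By convexity of $V_N$, the maximum is attained at $x=0$ or at $x=u\wedge t_N$.

\paragraph{The budget policy.}
The state consists of the set $N$ of closed boxes, the smallest shortfall $m$ in hand, a budget $\beta$ and a level $\theta$. Initially $(N,m,\beta,\theta)=([n],1,r_n,0)$. The policy stops as soon as $V_N(m)\le\beta+\delta$. Until then it repeats the following round.
\begin{enumerate}
    \item Let $s=\max\{u\in[0,t_N]:V_N(u)\le\beta\}$, $M=m\vee\theta$ and $t=t_N\wedge M$.
    \item Let $k\in N$ minimize $e_k(s)$, breaking ties by index, and let $N'=N\setminus k$.
    \item With $Z=(\hat K_{N'}\vee s)\wedge t$, compute the \emph{charge}
    \begin{align*}
        C=C_0+\delta B_{N'}(\theta)\,\ind{s<\theta},\qquad\text{where } C_0=\E\,e_k(Z).
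    \end{align*}
    \item Open box $k$, and move to the state $(N',m',\beta',\theta')$ given by
    \begin{align*}
        m'=m\wedge Y_k,\qquad\beta'=\beta-C,\qquad
        \theta'=\begin{cases}\theta\vee s&\text{if }e_k(s)\ge\delta s/4,\\ \theta&\text{otherwise.}\end{cases}
    \end{align*}
\end{enumerate}

Here $V_N(m)$ bounds the loss from stopping, and $C$ pays for the loss from opening box $k$. A single charge may exceed that box's share $r_{|N|}-r_{|N|-1}$ of the budget. This is affordable when $B_{N'}$ is positive: a large optimistic gain means that the remaining boxes are cheap, so later charges will be small. The level $\theta$ is used to handle shortfalls that make later boxes less attractive without ending the search.

We will show that every reachable state satisfies
\begin{align}
    e_i(\theta)&\ge\delta\theta/4&&\text{for all }i\in N,\tag{I1}\label{eq:I1}\\
    \beta&\ge r_{|N|}\,u-B_N(u)&&\text{for all }u\in[\theta,m\vee\theta].\tag{I2}\label{eq:I2}
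\end{align}
Both hold initially. We first bound the optimistic gain of boxes with nonnegative deficits.

\begin{lemma}\label{lm:gain}
    Let $0\le d\le u\le1$, and suppose that $e_i(u)\ge\delta d$ for all $i\in N$. Then $\hat K_N\ge d$ and $V_N(u)\le2r_{|N|}(u-d)$.
\end{lemma}
\begin{proof}
    For $x\le u$ and $i\in N$ we have $\delta x-e_i(x)\le\delta(x-d)$. Hence $\hat\rho_i\ge d$, which gives the first claim. By~\eqref{eq:marginal}, for $k\in N$,
    \begin{align*}
        V_N(u)-V_{N\setminus k}(u)\le\delta\,\E\big[(u\wedge\hat K_{N\setminus k})-d\big]=\delta\big(u-d-V_{N\setminus k}(u)\big).
    \end{align*}
    By induction, $V_N(u)\le(1-(1-2\epsilon)^{|N|})(u-d)$. Finally, $1-(1-2\epsilon)^j\le2r_j$ by convexity of $x\mapsto x^j$.
\end{proof}

Taking $d=0$ shows that $B_N(u)\le r_{|N|}u$. Thus~\eqref{eq:I2} implies $\beta\ge0$. In particular, $s$ is well defined, and the policy stops when $N=\emptyset$.

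When discussing a round, we abbreviate
\begin{align*}
    r=r_{|N|},\qquad r'=r_{|N'|},\qquad \nu=r-r'=\epsilon(1-r'),\qquad V=V_{N'},\qquad B=B_{N'} .
\end{align*}

\begin{lemma}\label{lm:round}
    Consider a round that starts in a state satisfying~\eqref{eq:I1} and~\eqref{eq:I2}.
    \begin{enumerate}[(a)]
        \item We have $s<m$ and $s\vee\theta\le t$.
        \item Either $V_N(s)=\beta$ or $C=0$. In both cases $0\le e_k(s)\le\delta s$.
        \item For every $x\in[s,t]$, we have $C_0+V_N(x)-V(x)\le\delta(x-V(x))$.
        \item We have $0\le C_0\le C\le\delta$.
    \end{enumerate}
\end{lemma}
\begin{proof}
    (a) Since $V_N(s)\le\beta<V_N(m)$, we have $s<m$. Also $s\le t_N$ by definition, and $\theta\le t_N$ by~\eqref{eq:I1}.

    (b) Suppose that $s=t_N$. Then $t_N<m\le1$, so the smallest deficit at $s$ is $0$. As $Z=s$ and $\theta\le s$, we get $C=0$. Suppose instead that $s<t_N$. Then $V_N(s)=\beta$, and $V_N(u)>\beta\ge0$ for all $u\in(s,t_N]$. Hence some $i\in N$ has $\hat\rho_i\le s$, and $0\le e_k(s)\le e_i(s)\le\delta s$.

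    (c) Let $d=e_k(s)/\delta\le s$ and $U=x\wedge\hat K_{N'}$. By the choice of $k$, Lemma~\ref{lm:gain} applies to $N'$ with $u=s$, so $U\ge d$. Since $Z\ge U\vee s$, we have both $e_k(Z)\le e_k(U)$ and $e_k(Z)\le e_k(s)\le\delta U$. Therefore
    \begin{align*}
        e_k(Z)+[\delta U-e_k(U)]_+\le\delta U .
    \end{align*}
    Now take expectations, using~\eqref{eq:marginal} and $\E U=x-V(x)$.

    (d) We have $C_0\ge0$ because $Z\le t_N$. If $s\ge\theta$, then $C=C_0\le e_k(s)\le\delta$. If $s<\theta$, then part (c) gives $C_0\le\delta(\theta-V(\theta))$, while $B(\theta)\le V(\theta)$.
\end{proof}

\begin{lemma}\label{lm:invariant}
    Every round preserves~\eqref{eq:I1} and~\eqref{eq:I2}.
\end{lemma}
\begin{proof}
    Condition~\eqref{eq:I1} is preserved because $k$ has the smallest deficit at $s$. As $m'\vee\theta'\le M$, it remains to show that
    \begin{align}
        \beta'\ge r'u-B(u)\qquad\text{for all }u\in[\theta',M].
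        \label{eq:newbudget}
    \end{align}

    First let $u\ge s\vee\theta$. Put $x=u\wedge t_N\in[s,t]$ and $b=V_N(x)-rx$, so that $B_N(u)=[b]_+$. If $b<0$, then~\eqref{eq:I2} gives $\beta\ge ru>V_N(x)\ge V_N(s)$. Hence $C=0$ by Lemma~\ref{lm:round}(b), and $\beta'\ge r'u$. If $b\ge0$, put $b'=V(x)-r'x$. We have $b'\le B(u)$ because $t_{N'}\ge t_N$. Since $\delta(1-r')=2\nu$, Lemma~\ref{lm:round}(c) reads
    \begin{align*}
        C_0\le\nu x+(1-\delta)b'-b .
    \end{align*}
    Together with~\eqref{eq:I2} and $B(\theta)\le B(u)$, this gives
    \begin{align*}
        \beta'\ge(ru-b)-\big(\nu u+(1-\delta)B(u)-b\big)-\delta B(u)=r'u-B(u).
    \end{align*}

    Now let $\theta'\le u<s\vee\theta$. This can happen only if $\theta<s$ and $e_k(s)<\delta s/4$. If $r'\ge1/2$, the right side of~\eqref{eq:newbudget} is nondecreasing in $u$, because $B$ is $(1-r')$-Lipschitz. The claim then follows from the case $u=s$. If $r'<1/2$, then
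    \begin{align*}
        C=C_0\le e_k(s)<\epsilon s/2\le\nu s .
    \end{align*}
    Moreover $\beta\ge rs$. Indeed, otherwise $V_N(s)\le\beta<rs$, so $B_N(s)=0$ and~\eqref{eq:I2} fails at $s$. Hence $\beta'\ge r's\ge r'u$.
\end{proof}

We next relate the budget to the true performance of the policy. Fix true distributions $\mathbf D$ within distance $\epsilon$ of the priors. The \emph{remaining cost} from a state is the sum of the future opening costs and the final value of $m$. Define the potential
\begin{align*}
    \Psi(N,m,\beta,\theta)=m+\beta-V_N(m)+V_N(m\vee\theta)-G_N(m\vee\theta).
\end{align*}
For $m\ge\theta$, this is the optimal expected remaining cost $m-G_N(m)$ plus the budget.

\begin{lemma}\label{lm:potential}
    From every reachable state, the expected remaining cost of the budget policy is at most $\Psi+\delta$.
\end{lemma}
\begin{proof}
    We use induction on $|N|$. If the policy stops, the remaining cost is $m$. This is at most $\Psi+\delta$ because $V_N(m)\le\beta+\delta$ and $G_N\le V_N$.

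    Otherwise a round is played. Write $F=F_k$, $\rho=\rho_k$, $G=G_{N'}$, and
    \begin{align*}
        g(u)=\Pr[K_{N'}>u],\qquad h(u)=\Pr[\hat K_{N'}>u]\le g(u).
    \end{align*}
    Note that $\Pr[Z>u]=h(u)$ for $s\le u<t$. Let
    \begin{align*}
        z=\max\{u\in[0,t]:V(u)\le\beta\},\qquad w=z\vee\theta ,
    \end{align*}
    so that $s\le z\le w\le t$. We also have $z<m$. This is clear if $m>t$. If $m\le t$, then Lemma~\ref{lm:round}(c) gives $V(m)\ge V_N(m)-\delta>\beta$.

    \emph{The cost after the round.} Define
    \begin{align*}
        \psi(v)=v-V(v)+V(v\vee\theta)-G(v\vee\theta)\qquad\text{for }v\ge z,
    \end{align*}
    and $\psi(v)=\psi(z)-(z-v)$ for $v<z$. We claim that the expected remaining cost from the new state is at most $\psi(m')+\beta'+\delta$. If $m'>z$, then $m'\vee\theta'=m'\vee\theta$, and this is the induction hypothesis. If $m'\le z$, then $V(m')\le V(z)\le\beta\le\beta'+\delta$ by Lemma~\ref{lm:round}(d). So the policy stops with remaining cost $m'$, and $\psi(m')\ge m'-V(z)\ge m'-\beta'-\delta$.

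    The function $\psi$ is Lipschitz. Almost everywhere, its derivative $\varphi$ equals $1$ on $(0,z)$, $h$ on $(z,w)$ and $g$ on $(w,1)$. Hence the expected remaining cost before the round is at most
    \begin{align}
        c_k+\psi(m)-\int_0^mF\varphi+\beta-C+\delta .
        \label{eq:before}
    \end{align}
    On the other hand, $\hat\rho_k\le s<m$ by Lemma~\ref{lm:round}(b). Applying~\eqref{eq:marginal} to the optimistic and to the true boxes gives
    \begin{align}
        \Psi=\psi(m)+\beta+\int_m^M(L_k+\delta)h-\int_{\rho\wedge M}^MFg .
        \label{eq:psi}
    \end{align}
    The interval $(m,M)$ is empty or contained in $(z,w)$, so $(L_k+\delta)h\ge F\varphi$ on it. Comparing~\eqref{eq:before} with~\eqref{eq:psi}, it suffices to prove
    \begin{align*}
        \Lambda:=c_k-\int_0^MF\varphi+\int_{\rho\wedge M}^MFg\ \le\ C .
    \end{align*}

    \emph{Case 1: $\rho\ge w$.} We have $\varphi=g$ above $\rho$ and $\varphi\ge h$ everywhere, so
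    \begin{align*}
        \Lambda=c_k-\int_0^{\rho\wedge M}F\varphi
        \le c_k-\int_0^zF-\int_z^{\rho\wedge t}Fh
        =\E\big[-a_k\big((Z\vee z)\wedge\rho\big)\big].
    \end{align*}
    For $x\le t$ we have $-a_k(x\wedge\rho)=[-a_k(x)]_+\le e_k(x)$, by~\eqref{eq:sandwich} and $e_k(x)\ge0$. Thus $\Lambda\le\E\,e_k(Z\vee z)\le C_0\le C$.

    \emph{Case 2: $\rho<w$.} Using $c_k=\int_0^\rho F$ and $g\le1$, we get
    \begin{align*}
        \Lambda\le\int_0^wF\cdot(1-\varphi)=\int_z^wF\cdot(1-h).
    \end{align*}
    If $\theta\le z$, the right side is $0$ and we are done. Otherwise $s\le z<\theta=w\le t$. In this case $V(z)=\beta$, $\theta'=\theta$ and $C=C_0+\delta B(\theta)$. Since $F\le L_k+\delta$,
    \begin{align*}
        \Lambda\le\int_z^\theta L_k\cdot(1-h)+\delta\big(V(\theta)-\beta\big).
    \end{align*}
    The integral equals $\E\,e_k(Z\vee z)-\E\,e_k(Z\vee\theta)$. By~\eqref{eq:newbudget} and $\beta\ge\beta'$, we also have $V(\theta)-\beta\le V(\theta)-r'\theta+B(\theta)\le2B(\theta)$. Therefore
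    \begin{align}
        \Lambda\le C_0-\E\,e_k(Z\vee\theta)+2\delta B(\theta).
        \label{eq:case2}
    \end{align}
    We now use~\eqref{eq:I1}. Lemma~\ref{lm:gain} with $u=\theta$ and $d=\theta/4$ gives $V(\theta)\le\frac32r'\theta$ and $\hat K_{N'}\ge\theta/4$. These two facts give, in turn,
    \begin{align*}
        B(\theta)=[V(\theta)-r'\theta]_+\le\frac{V(\theta)}3\le\frac\theta4\Pr[\hat K_{N'}\le\theta].
    \end{align*}
    The variable $e_k(Z\vee\theta)$ is nonnegative, and it equals $e_k(\theta)\ge\delta\theta/4$ when $\hat K_{N'}\le\theta$. Hence $\E\,e_k(Z\vee\theta)\ge\delta B(\theta)$, and~\eqref{eq:case2} gives $\Lambda\le C_0+\delta B(\theta)=C$.
\end{proof}

In the initial state, $\Psi=1-\OPT(\mathbf D)+r_n$. By Lemma~\ref{lm:potential}, the budget policy has regret at most $r_n+2\epsilon$. Together with Lemma~\ref{lm:lower}, this proves Theorem~\ref{thm:det}.

\section{Randomized policies}

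The adversary in Lemma~\ref{lm:lower} knows which boxes the policy will open. The next theorem shows that, for large $n$ and small $n\epsilon$, this knowledge accounts for half of the regret.

\begin{theorem}\label{thm:rand}
    For all $n\ge1$ and $0<\epsilon\le1/2$,
    \begin{align*}
        \frac{n\epsilon}{2+n\epsilon}\ \le\ \Rrand(n,\epsilon)\ \le\ \frac{n\epsilon}2+16\epsilon+32n\epsilon^2 .
    \end{align*}
    In particular, with atoms allowed, $\Rrand/\Rdet\to1/2$ as $n\to\infty$ and $n\epsilon\to0$.
\end{theorem}

\begin{proof}[Proof of the lower bound]
    Let $v_0=0$, and for $j\in[n]$ let
    \begin{align*}
        \eta_j=\frac{1-v_{j-1}}2,\qquad c_j=2\epsilon\eta_j,\qquad v_j=v_{j-1}+2\epsilon\eta_j^2 .
    \end{align*}
    Let $D_j'=\Ber(\epsilon)$. Independently for each $j$, let $D_j=\Ber(2\epsilon)$ with probability $\eta_j$, and $D_j=\Ber(0)$ otherwise. Averaged over this choice, the values are independent with $\E X_j=c_j$. The utility of a policy is at most the sum of $X_j-c_j$ over the boxes it opens, and the decision to open box $j$ is independent of $X_j$. So every policy has average utility at most $0$.

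    A searcher who knows $\mathbf D$ can open the boxes with $D_j=\Ber(2\epsilon)$ in decreasing order of index until a $1$ appears. By induction, her average utility from the first $j$ boxes is
    \begin{align*}
        v_{j-1}+\eta_j\big(2\epsilon(1-v_{j-1})-c_j\big)=v_j .
    \end{align*}
    Hence every policy has regret at least $v_n$. From $1-v_j=(1-v_{j-1})\big(1-\frac\epsilon2(1-v_{j-1})\big)$ we get $\frac1{1-v_j}\ge\frac1{1-v_{j-1}}+\frac\epsilon2$. Thus $v_n\ge n\epsilon/(2+n\epsilon)$.
\end{proof}

For the upper bound we run Weitzman's rule on pessimistic priors with randomly discounted costs. Draw $\xi_1,\dots,\xi_n$ independently and uniformly from $[0,\delta]$. Let $\tau_i$ be the least $u\in[0,1]$ with $e_i(u)\le\xi_i$, or $\infty$ if there is none. The policy takes the boxes in increasing order of $\tau_i$. It opens box $i$ if $\tau_i\le m$, where $m$ is the smallest shortfall in hand, and stops otherwise.

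For $u\in[0,1]$, the probability $f_i(u)=\Pr[\tau_i\le u]$ equals $1-e_i(u)/\delta$ truncated to $[0,1]$. Let $T_i=Y_i\vee\tau_i$, and define the following functions of $u$:
\begin{align*}
    A_i&=\Pr[T_i\le u]=f_iF_i,& H_i&=\ind{u\ge\rho_i}F_i,\\
    Q&=\prod_j(1-A_j),& Q_{-i}&=\prod_{j\ne i}(1-A_j).
\end{align*}
The error term in the analysis is
\begin{align*}
    \Delta=Q+\sum_iQ_{-i}(A_i-H_i)-\prod_i(1-H_i).
\end{align*}

\begin{lemma}\label{lm:rand1}
    Under $\mathbf D$, the expected utility of this policy is at least $\OPT(\mathbf D)-n\epsilon/2-\int_0^1\Delta$.
\end{lemma}
\begin{proof}
    We split the total cost as in a second-price auction, in the spirit of~\cite{kww}. Let $T_{-i}=1\wedge\min_{j\ne i}T_j$, and let $T_{(2)}$ be the second smallest of $T_1,\dots,T_n,1,1$. Since $f_i$ is continuous, almost surely no two of the $\tau_i$ share a value in $(0,1]$. Then box $i$ is opened exactly when $\tau_i\le T_{-i}$. We claim that the final value of $m$ satisfies
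    \begin{align}
        m+\sum_{i\text{ opened}}[T_{-i}-Y_i]_+\le T_{(2)} .
        \label{eq:second}
    \end{align}
    An opened box with $Y_i<T_{-i}$ has $T_i\le T_{-i}$, and so $T_{-i}=T_{(2)}$. Two such boxes $i$ and $j$ would have $\tau_i=\tau_j=T_{(2)}>0$, so there is at most one. If there is one,~\eqref{eq:second} follows from $m\le Y_i$. If there is none, it follows from $m\le1\wedge\min_jT_j$. This last bound holds because a box minimizing $T_j$ is opened whenever $T_j\le1$.

    As $\tau_i$, $Y_i$ and $T_{-i}$ are independent,~\eqref{eq:second} bounds the expected total cost by
    \begin{align*}
        \E\,T_{(2)}-\sum_i\E\big[f_i(T_{-i})\,a_i(T_{-i})\big].
    \end{align*}
    We claim that $[a_i]_+-f_ia_i\le\delta/4$ on $[0,1]$. By~\eqref{eq:sandwich}, $-e_i\le a_i\le\delta-e_i$. If $e_i\le0$, then $f_i=1$ and $a_i\ge0$. If $e_i>\delta$, then $f_i=0$ and $a_i<0$. In both cases the left side vanishes. Otherwise it equals $(1-f_i)a_i$ or $-f_ia_i$, and each of these is at most $e_i(\delta-e_i)/\delta\le\delta/4$.

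    Finally, $\E\,T_{(2)}=\int_0^1(Q+\sum_iQ_{-i}A_i)$, and $\E[a_i(T_{-i})]_+=\int_0^1Q_{-i}H_i$ by~\eqref{eq:marginal}. The optimal expected total cost is $\int_0^1\prod_i(1-H_i)$. Subtracting it proves the lemma, since $n\delta/4=n\epsilon/2$.
\end{proof}

\begin{lemma}\label{lm:rand2}
    $\int_0^1\Delta\le16\epsilon+32n\epsilon^2$.
\end{lemma}
\begin{proof}
    Let $I_i$ be the interval $\{u\in[0,1]:0<e_i(u)\le\delta\}$. Outside $I_i$ we have $A_i=H_i$, by the two cases considered in the previous proof. Let $S_{-i}(u)$ be the probability that at most one $j\ne i$ has $T_j\le u$. We first show that, at every $u$,
    \begin{align}
        \Delta\le4\sum_{i:\,u\in I_i}S_{-i}F_i^2 .
        \label{eq:delta}
    \end{align}
    If some $i$ in the sum has $F_i>1/2$, then $\Delta\le Q+\sum_jQ_{-j}A_j\le S_{-i}\le4S_{-i}F_i^2$. So assume that $F_i\le1/2$ for all $i$ in the sum. If $A_j=1$ for some $j$, then $u\notin I_j$, so $H_j=1$ and $\Delta=0$. Otherwise let $x_i=(A_i-H_i)/(1-A_i)$. Then $x_i=0$ if $u\notin I_i$, and $x_i\ge-1/2$ for all $i$. Since $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$,
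    \begin{align*}
        \prod_i(1-H_i)=Q\prod_i(1+x_i)\ge Q\Big(1+\sum_ix_i-\sum_ix_i^2\Big).
    \end{align*}
    Thus $\Delta\le Q\sum_ix_i^2\le2\sum_{i:\,u\in I_i}Q_{-i}F_i^2$, which proves~\eqref{eq:delta}.

    Almost everywhere on $I_i$ we have $f_i'=L_i/\delta$, and hence $F_i\le\delta(f_i'+1)$. In particular $\int_{I_i}F_i\le2\delta$. Therefore
    \begin{align*}
        \int_{I_i}S_{-i}F_i^2\le\delta\int_0^1S_{-i}F_if_i'+2\delta^2 .
    \end{align*}
    The integral on the right is the probability that $T_i=\tau_i\in(0,1]$ and at most one $j\ne i$ has $T_j\le T_i$. This event occurs for at most two indices $i$ at once, so these integrals sum to at most $2$. By~\eqref{eq:delta}, $\int_0^1\Delta\le4(2\delta+2n\delta^2)$.
\end{proof}

Lemmas~\ref{lm:rand1} and~\ref{lm:rand2} give the upper bound in Theorem~\ref{thm:rand}. The statement about $\Rrand/\Rdet$ then follows from Theorem~\ref{thm:det}.

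\paragraph{Continuous distributions.}
In~\cite{source} the distributions are assumed to be continuous. Our upper bounds hold for all distributions, so they cover that case. The lower bounds in Proposition~\ref{prop:plug} and Theorem~\ref{thm:rand} also carry over. To see this, replace each value $X$ by $(1-\gamma)X+\gamma\zeta$, where $\zeta$ is independent and uniform on $[0,1]$, and let $\gamma\to0$. Kolmogorov distances do not increase, and values move by at most $\gamma$. The plug-in rule still opens every box in its example, and a randomized policy could have added the noise itself. We do not claim the lower bound of Theorem~\ref{thm:det} for continuous priors, because a deterministic policy could then use the observed values as a source of randomness.

\end{document}
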